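# Lossless Multicategory Extensions of Binary Margin Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex margin loss $\varphi$ for two classes comes with a sharp inequality, given by its $\psi$-transform, that converts excess surrogate risk into excess classification error. The usual ways of extending $\varphi$ to $m$ classes can weaken this inequality or destroy it. We show that nothing need be lost. Every convex calibrated margin loss that decreases to zero has an explicit convex extension that majorizes the 0-1 loss, is controlled by the multicategory margin, reduces to $\varphi$ when classes are deleted, and has exactly the same $\psi$-transform for every $m$. We also determine how large such an extension must be. Its value at the origin can stay bounded in $m$ if and only if $\sum_k\psi(1/k)$ converges. Otherwise the least possible value is $\varphi(-\Theta(\sum_{k<m}\psi(1/k)))$. Hence losses with identical binary guarantees can incur a logarithmic or a polynomial cost in $m$. Finally, no extension rule that is additive in $\varphi$ preserves the $\psi$-transform.

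## 1 Introduction

Binary margin-based classification has a complete consistency theory. A convex loss $\varphi$ is calibrated exactly when it has a negative derivative at zero, and a single function $\psi$, computed from $\varphi$, then gives the best bound on excess error in terms of excess risk (Bartlett et al., 2006).

With more classes the situation is different. Applying $\varphi$ to the multicategory margin gives an inconsistent method. Summing $\varphi$ over the competing classes is consistent for some losses and inconsistent for others (Zhang, 2004; Tewari and Bartlett, 2007). Losses based on a sum-to-zero constraint can be consistent, but they can fail on separable data (Long and Servedio, 2013; Doğan et al., 2016).

Zhang et al. (2009) asked for multicategory losses that are convex, majorize the 0-1 loss, are consistent, and contain the binary method as a special case. Their coherence function meets these requirements for one family of smoothed hinge losses. It does not, however, inherit the guarantee of its own binary version. This raises the general question behind their work: can *every* binary margin loss be extended with its guarantee intact, and at what cost?

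We answer both parts. We construct an extension of an arbitrary $\varphi$ whose excess-risk inequality is exactly the binary one, without any smoothness or growth assumption beyond calibration. We then show that its size is optimal up to constants in the argument of $\varphi$. The lower bound comes from a rigidity property: any guarantee better than quadratic forces the multicategory loss to keep the binary slope at a tie among all the classes. The same property rules out the classical recipes for extending a loss.

Section 2 sets up the problem and reviews existing losses. Section 3 gives the construction and the main theorems. Section 4 describes a learning algorithm, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

There are $m\ge2$ classes. A score vector $g\in\mathbb R^m$ predicts a class in $\operatorname{argmax}_j g_j$, and its *margin* for class $c$ is
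$$\rho(g,c)=g_c-\max_{j\ne c}g_j .$$
We write $\bar g_S$ for the mean of $g$ over a nonempty set $S$, $\bar g$ for the overall mean, $g_{-j}$ for $g$ with coordinate $j$ deleted, and $e_j$ for the $j$th unit vector. For a loss $\zeta(g,c)$ and a vector $P$ of class probabilities, let
$$R(P,g)=\sum_cP_c\,\zeta(g,c),\qquad R^*(P)=\inf_gR(P,g).$$

**Definition 1** *A convex function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$ is a* comparison function *for $\zeta$ if, for all $P$, all $g$ and all $b\in\operatorname{argmax}_jg_j$,*
$$R(P,g)-R^*(P)\ \ge\ \omega\big(\max_jP_j-P_b\big). \tag{1}$$

Let $\mathcal E(\mathbf g)$ and $\mathcal R(\mathbf g)$ be the error probability and the $\zeta$-risk of a score function $\mathbf g(\mathbf x)$, and let $\mathcal E^*$ and $\mathcal R^*$ be their infima over measurable functions. By Jensen's inequality, (1) implies
$$\omega\big(\mathcal E(\mathbf g)-\mathcal E^*\big)\le\mathcal R(\mathbf g)-\mathcal R^* \tag{2}$$
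for every distribution of the data.

### 2.1 Binary Margin Losses

We call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it is convex and nonincreasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\varphi'(0)<0$. Unless stated otherwise, we rescale both axes so that $\varphi(0)=1$ and $\varphi'(0)=-1$. Then $\varphi(t)\ge1-t$. The $\psi$-transform of $\varphi$ is
$$\psi(\theta)=\sup_{t\ge0}\Big\{1-\tfrac{1+\theta}2\varphi(t)-\tfrac{1-\theta}2\varphi(-t)\Big\},\qquad 0\le\theta\le1. \tag{3}$$
It is convex and positive on $(0,1]$, with $\psi(0)=0$ and $\psi(1)=1$, and it is the largest comparison function of the binary loss (Bartlett et al., 2006). In particular, $\psi(\theta)/\theta$ is nondecreasing and at most $1$. We put
$$\Psi_m=\sum_{k=1}^{m-1}\psi(1/k),$$
and write $\Lambda=\lim_{t\to\infty}\varphi(-t)/t\in[1,\infty]$ for the Lipschitz constant of $\varphi$.

### 2.2 Multicategory Extensions

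**Definition 2** *An* extension *of $\varphi$ is a sequence of losses $\zeta_m:\mathbb R^m\times\{1,\dots,m\}\to\mathbb R$, $m\ge2$, such that*

(i) *$\zeta_m$ is convex in $g$, and is unchanged by relabeling the classes or adding a constant to all scores;*

(ii) *$\zeta_2(g,1)=\varphi(g_1-g_2)$;*

(iii) *for $m\ge3$ and $j\ne c$, $\zeta_m(g,c)\to\zeta_{m-1}(g_{-j},c)$ as $g_j\to-\infty$.*

*The extension is* lossless *if $\psi$ is a comparison function for every $\zeta_m$. Its* size *is $\zeta_m(0):=\zeta_m(0,c)$.*

Condition (i) describes the convex members of the class studied by Wang and Scott (2024), and (iii) is the truncation used there and by Tewari and Bartlett (2007). Every extension satisfies $\zeta_m\ge\varphi(\rho)$ (Lemma 1), so it majorizes the 0-1 loss. Taking $P$ supported on two classes shows that no comparison function of an extension can exceed $\psi$. Lossless extensions therefore have the best possible guarantee.

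Three recipes for building extensions are in common use:
$$\varphi(\rho(g,c)),\qquad \sum_{j\ne c}\varphi(g_c-g_j),\qquad \varphi\Big(g_c-T\log\sum_{j\ne c}e^{g_j/T}\Big). \tag{4}$$
For the hinge loss, the first two give the inconsistent losses of Crammer and Singer (2001) and Weston and Watkins (1999). The third, applied to $\varphi_T(t)=T\log(1+e^{(1-t)/T})$, gives the coherence function.

The coherence function exceeds the Crammer–Singer loss by at most $T\log m$ (Zhang et al., 2009). For $P=(\frac12,\frac12,0)$ the vector $g=0$ minimizes the Crammer–Singer risk. Every comparison function of the three-class coherence function thus has $\omega(\frac12)\le T\log3$. The binary value is at least $\frac12-T\log2$, so almost all of the guarantee is lost at low temperature.

The closest positive results are the following. Ávila Pires and Szepesvári (2016) reduce the comparison function to a binary one for the multinomial logistic loss, for certain one-versus-rest losses, and for the losses of Lee et al. (2004). The last family allows a general $\varphi$, but it violates (iii) and can be arbitrarily large at any given margin. Wang and Scott (2024) prove calibration for a broad class of losses under regularity assumptions that exclude the hinge. Fathony et al. (2016), Duchi et al. (2018) and Nowak-Vila et al. (2022) construct consistent hinge-type losses. The linear bound of Duchi et al. (2018) has constant $1/m$.

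## 3 Lossless Extensions

### 3.1 Definition

Our loss is the maximum of two convex functions. The first follows the coherence function in applying $\varphi$ to a softened margin. The second takes over when several classes compete for the top, and holds the slope there at its binary value. Both maximize an average score over subsets of classes, a device taken from the hinge-type losses just cited.

Fix $\sigma\ge2$ such that
$$\Lambda\,\big(2t+1-\varphi(-t)-\sigma\big)_+\le\varphi(t)+\varphi(-t)-2\quad\text{for all }t\ge0, \tag{5}$$
where $\infty\cdot0=0$. Such a $\sigma$ always exists (Appendix B.1), and $\sigma=2$ works for the hinge, squared hinge, logistic and exponential losses. Define
$$\Delta_1=\frac\sigma2,\quad \Delta_2=\frac12,\quad \Delta_3=\frac13,\quad \Delta_k=\frac14\psi\Big(\frac4k\Big)\quad(k\ge4),$$
$$v_k=\sum_{i<k}\Delta_i,\qquad u_k=2\varphi(-8v_k).$$
For a vector $h$ of any length, and for a score vector $g$, let
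$$M(h)=\max_{S\neq\emptyset}\big\{\bar h_S+v_{|S|}\big\},\qquad z(g,c)=\max_{S\ni c,\ |S|\ge3}\big\{2(\bar g_S-g_c)+u_{|S|}\big\},$$
with $z=-\infty$ when $m=2$. Let $\chi(x)=2\varphi(-x/2)$ for $x\le0$ and $\chi(x)=2+x$ for $x\ge0$, with $\chi(-\infty)=0$. The loss is
$$\zeta_m(g,c)=\max\{F(g,c),\,B(g,c)\}, \tag{6}$$
where
$$F(g,c)=\varphi\big(g_c-M(g_{-c})\big),\qquad B(g,c)=1-\rho(g,c)+\chi\big(z(g,c)+\rho(g,c)\big).$$

### 3.2 Properties

**Theorem 1** *For every admissible $\varphi$, the losses (6) form a lossless extension of $\varphi$. Moreover, with $K_m=3+u_m$,*
$$\varphi(\rho(g,c))\le\zeta_m(g,c)\le2\varphi\big(\rho(g,c)-K_m\big) \tag{7}$$
*and*
$$\zeta_m(0)\le K_m\le3\varphi(-8\sigma-8\Psi_m).$$
*If $\Lambda<\infty$, then $\zeta_m$ is $\max\{2\Lambda,4\}$-Lipschitz in the supremum norm.*

Thus the binary inequality (2), with $\omega=\psi$, holds unchanged for any number of classes. The next theorem constrains all extensions, however they are built.

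**Theorem 2** *Let $(\zeta_m)$ be any extension of $\varphi$, and fix $m\ge3$. Suppose that $\zeta_m$ has a comparison function $\omega$ with $\limsup_{\theta\to0}\omega(\theta)/\theta^2=\infty$. Then*

(i) *the inequality $\zeta_m(g,c)\ge\zeta_m(0)+\gamma(\bar g-g_c)$ holds for all $g$ and $c$ if and only if $\gamma=2$;*

(ii) *$\zeta_m(0)\ge\frac14\varphi(-\Omega_m)$, where $\Omega_m=\sum_{k=1}^{m-1}\omega\big(\frac1{2k}\big)$.*

The pairwise sum in (4) satisfies the inequality in (i) with $\gamma=m$. Its comparison functions are therefore $O(\theta^2)$ for every admissible $\varphi$ and every $m\ge3$. This is so even when $\varphi$ is affine near zero and has a linear binary bound (cf. Mohri and Zhong, 2026).

If $\Psi_m\to\infty$, then $\psi(\theta)/\theta^2$ is unbounded near zero, so Theorem 2 applies with $\omega=\psi$. For this choice, monotonicity of $\psi$ gives $2\Omega_m\ge\Psi_m-1$. Combining the two theorems, we obtain the cost of having many classes.

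**Corollary 1** *Let $K_m^*$ be the infimum of $\zeta_m(0)$ over all lossless extensions of $\varphi$. If $\sum_k\psi(1/k)<\infty$, then $K_m$ and $K_m^*$ are bounded. Otherwise, for all $m\ge3$,*
$$\tfrac14\,\varphi\big(-\tfrac12(\Psi_m-1)\big)\ \le\ K_m^*\ \le\ 3\,\varphi(-8\sigma-8\Psi_m).$$

In the divergent case the shift of the margin in (7) is also unavoidable. If a lossless extension satisfies $\zeta_m\le2\varphi(\rho-K)$ with $K\ge0$, then Theorem 2(i) at $g=Ke_c$ gives $K\ge\zeta_m(0)/2-1$.

Our construction depends nonlinearly on $\varphi$, and this is necessary. Consider a rule that assigns an extension $\zeta^\varphi$ to every admissible $\varphi$, normalized or not. Call the rule *additive* if $\zeta^{\varphi+\tilde\varphi}=\zeta^\varphi+\zeta^{\tilde\varphi}$. Each recipe in (4), with $T$ fixed, is additive. The losses
$$\varphi_A(t)=(1-t)_++A(-1-t)_+,\qquad A=0,1,2,\dots,$$
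all have $\psi(\theta)=\theta$.

**Theorem 3** *For any additive rule, no $\omega$ with $\sum_k\omega(1/k)=\infty$ is a comparison function of $\zeta_m^{\varphi_A}$ for all $A$ and $m$. The function $\omega(\theta)=\theta$ already fails for some $A$ when $m=5$.*

## 4 The Learning Algorithm

Among sets of a given size, the maxima defining $M$ and $z$ are attained by taking the highest-scoring competitors. The loss and a subgradient can therefore be computed in $O(m\log m)$ operations once $v_k$ and $u_k$ are tabulated. Algorithm 1 uses this for scores $g_j(\mathbf x)=\langle w,\Phi(\mathbf x,j)\rangle$ in a Hilbert space, where $\|\Phi(\mathbf x,j)\|\le1$. We assume here that $L=\max\{2\Lambda,4\}$ is finite.

**Algorithm 1** Input: a sample $(\mathbf x_i,c_i)_{i=1}^n$ and a radius $W$.

1. Set $w_1=0$.
2. For $i=1,\dots,n$:
   - (a) With the scores given by $w_i$, sort the differences $g_j(\mathbf x_i)-g_{c_i}(\mathbf x_i)$, $j\ne c_i$. Let $D_k$ be the sum of the $k$ largest.
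   - (b) Compute $\rho=-D_1$, $y=\max_k\{D_k/k+v_k\}$ and $z=\max_{k\ge2}\{2D_k/(k+1)+u_{k+1}\}$.
   - (c) Take a subgradient step with step size $W/(L\sqrt n)$ on $\max\{\varphi(-y),\,1-\rho+\chi(z+\rho)\}$, and project onto $\|w\|\le W$ to obtain $w_{i+1}$.
3. Output the score function $\hat{\mathbf g}$ given by $\frac1n\sum_{i\le n}w_i$.

For a convex $L$-Lipschitz loss and an i.i.d. sample, this procedure has expected risk within $LW/\sqrt n$ of the best in the ball (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Theorem 1 and (2) give
$$\psi\big(\mathbb E\,\mathcal E(\hat{\mathbf g})-\mathcal E^*\big)\le\Big(\inf_{\|w\|\le W}\mathcal R(w)-\mathcal R^*\Big)+\frac{LW}{\sqrt n}.$$
The number of classes enters only through the approximation error.

## 5 Examples

Table 1 applies Corollary 1. The first three losses have lossless extensions of bounded size. For comparison, the pairwise exponential loss has size $m-1$, and the multinomial logistic loss has size of order $\log m$. In particular, by (7), there is a loss within a factor of $e^{-\rho}$ that does not depend on $m$ and with exactly the guarantee of binary AdaBoost, although $e^{-\rho}$ itself is inconsistent.

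**Table 1:** Least size of a lossless extension (each loss is rescaled as in Section 2.1).

| Binary loss | $\psi(\theta)$ | $K_m^*$ |
|---|---|---|
| $e^{-t}$ | $1-\sqrt{1-\theta^2}$ | $\Theta(1)$ |
| $\log(1+e^{-t})$ | $\Theta(\theta^2)$ | $\Theta(1)$ |
| $(1-t)_+^2$ | $\theta^2$ | $\Theta(1)$ |
| $(1-t)_+$ | $\theta$ | $\Theta(\log m)$ |
| $(1-t)_++(-1-t)_+^2$ | $\theta$ | $\Theta(\log^2m)$ |
| $(1-t)_+$ for $t\ge-1$, and $1+e^{-1-t}$ otherwise | $\theta$ | $m^{\Theta(1)}$ |

The last three losses agree on $[-1,\infty)$ and have the same binary Bayes risk. Their costs differ only because of their left tails, which binary risk minimization over all functions never needs to visit.

For the binary coherence function $\varphi_T$ with $0<T\le1$, we have
$$K_m^*=\Theta\big(\min\{\log m,\,1/T\}\big)$$
with absolute constants. To check this, note that normalization changes scales by bounded factors. The normalized loss has $\Lambda\le2$ and $\varphi(-t)\ge\Lambda t$, so (5) holds with $\sigma=3$.

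For the unnormalized transform $\psi_T$, taking $t=\frac12$ gives $\psi_T(\theta)\ge\theta/4-e^{-1/(2T)}$. Also $\psi_T(\theta)\le2\theta$. Since $\varphi_T''\ge\mu:=e^{-2/T}/4$ on $[-1,1]$, we have $\psi_T(\theta)\le\theta^2/(2\mu)$ for $\theta\le\mu$. Together with $\Psi_m\ge1$, these bounds give $\Psi_m=\Theta(\min\{\log m,1/T\})$. Theorem 1 supplies the upper bound on $K_m^*$. The lower bound follows from $\zeta_m(0)\ge\max\{1,\Omega_m\}$, which holds for any comparison function by (17) below.

## 6 Conclusion

Every admissible binary margin loss extends to any number of classes with no loss in its excess-risk inequality. The size of the extension is governed jointly by the series $\sum_k\psi(1/k)$ and the left tail of the loss.

We have not optimized the constants, which are large for rapidly growing losses, and we make no empirical claims. The loss (6) need not be differentiable, and its risk minimizers need not be unique. We leave open whether every smooth admissible loss has a smooth lossless extension of comparable size.

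## A Basic Properties of Extensions

We drop the subscript $m$ when it is fixed.

**Lemma 1** *Every extension has the following properties.*

(i) *$\zeta(g,c)$ is nondecreasing in $g_j$ for $j\ne c$ and nonincreasing in $g_c$. Also $\zeta\ge\varphi(\rho)$ and $\inf_g\zeta(g,c)=0$. If $g_i\ge g_j$, then $\zeta(g,i)\le\zeta(g,j)$.*

(ii) *For any $P$, any $g$ and any $a\in\operatorname{argmax}P$, there is $g^\circ$ with $R(P,g^\circ)\le R(P,g)$ and $\operatorname{argmax}g^\circ\supseteq\{a\}\cup\operatorname{argmax}g$.*

(iii) *If $P$ has full support, then $R(P,\cdot)$ has a minimizer $g$ with $\operatorname{argmax}g\supseteq\operatorname{argmax}P$ that is invariant under all permutations preserving $P$.*

*Proof.* (i) A convex function with a finite limit at $-\infty$ is nondecreasing. This gives monotonicity in $g_j$, and translation invariance gives it in $g_c$. Sending all but one competitor to $-\infty$, one at a time, gives the lower bound and the infimum. For the last claim, swap $g_i$ and $g_j$ and use symmetry and monotonicity.

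(ii) Suppose $a\notin K:=\operatorname{argmax}g$. For $j\in K$, swapping $g_a$ and $g_j$ changes the risk by $(P_a-P_j)(\zeta(g,j)-\zeta(g,a))\le0$. Let $h$ be the average of these swapped vectors. By convexity, the risk is at most $R(P,g)$ on the segment from $g$ to $h$.

On this segment the scores in $K$ remain equal, and at $h$ the score of $a$ exceeds them. Stop at the first point where a class outside $K$ ties with $K$. The set of maximizers has strictly grown, and we repeat until it contains $a$.

(iii) The lowest-scoring class has loss at least $1+\max g-\min g$. So the risk is coercive modulo constants, and a minimizer exists. Apply (ii) to each most probable class, and then average over the permutations preserving $P$. ∎

## B Proof of Theorem 1

### B.1 Elementary properties

**Existence of $\sigma$.** The right side of (5) is nonnegative. There are three cases.

- If $\Lambda>2$, then $2t+1-\varphi(-t)$ is bounded above, and a large $\sigma$ makes the left side zero.
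- If $\Lambda=1$, then $\varphi(-t)=1+t$ for $t\ge0$, and $\sigma=2$ works.
- If $1<\Lambda\le2$, the two sides divided by $t$ tend to $\Lambda(2-\Lambda)$ and $\Lambda$. So (5) holds with $\sigma=2$ for $t$ beyond some $t_1$. The left side vanishes for $t\le\sigma$, so $\sigma=\max\{2,t_1\}$ works.

**The sequences.** Both $v_k$ and $u_k$ are increasing, and $v_2=\sigma/2\ge1$. Since $\psi(\theta)\le\theta$ and $\varphi$ has slope at most $-1$ on $(-\infty,0]$,
$$k\Delta_k\le v_2,\qquad u_{k+1}-u_k\ge2\Delta_k. \tag{8}$$
For $k\ge4$ we have $\psi(4/k)\le\psi(1/\lfloor k/4\rfloor)$, and each value of $\lfloor k/4\rfloor$ occurs four times. Hence $v_m\le\sigma/2+5/6+\Psi_m\le\sigma+\Psi_m$. As $\varphi(-8v_m)\ge9$, the stated bound on $K_m$ follows.

**Extension.** The functions $M$, $z$ and $-\rho$ are convex, so $F$ is convex. The function $\chi$ is convex with slopes in $[0,1]$, and $2+x\le\chi(x)\le2+x_+$. Hence $B$ is a convex function of the pair $(-\rho,z)$, is nondecreasing in each argument, and changes by $x$ when both arguments change by $x$. In particular $B$ is convex in $g$, and
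$$3+z\le B\le3+\max\{z,-\rho\}. \tag{9}$$
The invariances in Definition 2 are clear. As $g_j\to-\infty$, sets containing $j$ drop out of all the maxima, which gives (iii). When $m=2$, we have $B=1-\rho\le\varphi(\rho)=F$, which gives (ii).

**Bounds.** From $\max h\le M(h)\le\max h+v_m$ we get $\varphi(\rho)\le F\le\varphi(\rho-v_m)$. For $S\ni c$ we have $\bar g_S-g_c\le-(1-1/|S|)\rho$. By (9),
$$B\le K_m+\max\{-\rho,-2\rho\}\le2(K_m-\rho)_+\le2\varphi(\rho-K_m).$$
Since $v_m\le\varphi(-v_m)\le K_m$, this proves (7) and $\zeta_m(0)\le K_m$. Finally, $F$ is $2\Lambda$-Lipschitz and $B$ is $4$-Lipschitz.

### B.2 Reduction to a tie

It remains to prove (1) with $\omega=\psi$ for $m\ge3$. Let $a\in\operatorname{argmax}P$, $b\in\operatorname{argmax}g$ and $\theta=P_a-P_b$. We may assume $\theta>0$. By Lemma 1(ii) and translation invariance, we may also assume
$$g_a=g_b=0\ge g_j\quad\text{for all }j.$$
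Put $Z=z(g,a)=z(g,b)$ and $z_0=\varphi(-8v_2)\ge1+4\sigma$. For $c\notin\{a,b\}$, the set $\{a,b,c\}$ shows that
$$z(g,c)\ge-g_c+u_3\ge-g_c+4\sigma. \tag{10}$$
We show that the risk can be lowered by amounts approaching or exceeding $\psi(\theta)$. The move depends on whether $Z<z_0$.

### B.3 The case $Z<z_0$

Here the other classes lie well below $a$ and $b$, and we imitate the binary move. Put $d=(z_0-Z)/2>0$. Let $I$ be a nonempty set of $l$ classes other than $a$ and $b$. The set $I\cup\{a,b\}$ gives $Z\ge2\bar g_I+u_{l+2}$. Since $u_{l+2}\ge z_0+8v_{l+2}$,
$$-\bar g_I\ge4v_{l+2}+d. \tag{11}$$
In particular, $g_j\le-2\sigma$ for $j\notin\{a,b\}$.

Fix $t\ge0$ and define
$$t_0=\min\{t,\sigma\},\qquad r=\tfrac12\big(2t+1-\varphi(-t)-\sigma\big)_+,\qquad \kappa=\tfrac12t_0+r,$$
$$E=\tfrac12\big(\varphi(t)+\varphi(-t)\big)-1.$$
If $t\le\sigma$, then $r=0$ and $\kappa=t/2$. If $t>\sigma$, then $2t+1-\varphi(-t)\le2\kappa\le t$. Using (5) as well, in both cases
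$$\kappa\le t/2,\qquad 2(t-\kappa)\le\varphi(-t)-1,\qquad r\le\Lambda r\le E. \tag{12}$$

Let $g'_a=\kappa$, $g'_b=\kappa-t$, and $g'_j=g_j$ otherwise. We claim that
$$\bar g'_S\le\bar g_{S\cup\{b\}}+r/|S|\qquad\text{for every nonempty }S\ne\{a\}. \tag{13}$$
Unless $a\in S$ and $b\notin S$, we have $\bar g'_S\le\bar g_S\le\bar g_{S\cup\{b\}}$. In the remaining case let $k=|S|\ge2$. Then
$$\bar g_{S\cup\{b\}}-\bar g_S=\frac{|\bar g_S|}{k+1}\ge\frac{2\sigma(k-1)}{k(k+1)}\ge\frac{\sigma}{2k},$$
while $\bar g'_S-\bar g_S=\kappa/k\le(\sigma/2+r)/k$. This proves (13).

**Classes $c\notin\{a,b\}$.** By (13), together with $g'_a\le\bar g_{\{a,b\}}+v_2+r$, we have $M(g'_{-c})\le M(g_{-c})+r$. Hence $F(g',c)\le F(g,c)+\Lambda r$.

Also $z(g',c)\le z(g,c)+r$ by (13), and $-\rho(g',c)=\kappa-g_c\le z(g,c)+r$ by (10). So (9) gives $B(g',c)\le B(g,c)+r$. By (12),
$$\zeta(g',c)\le\zeta(g,c)+E.$$

**Class $b$.** By (11), $M(g'_{-b})=\kappa$. Indeed, a set $I$ contributes at most $0$, and a set $I\cup\{a\}$ contributes at most $\kappa+\bar g_I/2+v_{l+1}\le\kappa$. Thus $F(g',b)=\varphi(-t)$.

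In passing from $g$ to $g'$, the quantity $-\rho(\cdot,b)$ increases by $t$, and $z(\cdot,b)$ increases by at most $2(t-\kappa)$. Both increases are at most $\varphi(-t)-1$, and so the same is true of $B$. Since $\zeta(g,b)\ge1$,
$$\zeta(g',b)\le\zeta(g,b)+\varphi(-t)-1.$$

**Class $a$.** We have $\zeta(g,a)\ge B(g,a)=1+\chi(Z)$. After the move, $-\rho(g',a)\le-t_0$, and (13) gives $z(g',a)\le Z+2r-2\kappa=Z-t_0$. Hence
$$B(g',a)\le1+\chi(Z)-t_0\le\varphi(t)+\chi(Z).$$

To bound $F$, consider $\kappa-\bar g'_S-v_{|S|}$ for $S\not\ni a$. It equals $t$ for $S=\{b\}$. By (11), it is at least $d$ for $S=I$, and at least $(t+ld)/(l+1)$ for $S=I\cup\{b\}$. Therefore $F(g',a)\le\max\{\varphi(t),\varphi(d)\}$.

Now $\varphi(d)\le\chi(Z)$. If $Z\le0$ this follows from $d\ge-Z/2$, and if $Z>0$ it follows from $\varphi(d)\le1$. We conclude that
$$\zeta(g',a)\le\varphi(t)+\chi(Z)\le\zeta(g,a)+\varphi(t)-1.$$

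Weighting the three bounds by $P$ gives
$$\begin{aligned}R(P,g)-R(P,g')&\ge P_a(1-\varphi(t))+P_b(1-\varphi(-t))-(1-P_a-P_b)E\\&=1-\tfrac{1+\theta}2\varphi(t)-\tfrac{1-\theta}2\varphi(-t).\end{aligned}$$
The supremum over $t\ge0$ is $\psi(\theta)$.

### B.4 The case $Z\ge z_0$

Here we separate $a$ and $b$ by a bounded amount. We also raise the very low scores slightly, because $\varphi$ may be arbitrarily steep at their margins.

Put $s=\psi(\theta)/\theta\le1$ and $\varepsilon=\psi(\theta)/4$. Then
$$s/k\le\Delta_k+\varepsilon\qquad\text{for all }k\ge1. \tag{14}$$
For $k\le3$ this holds because $\Delta_k\ge1/k$. For $4\le k\le4/\theta$ it holds because $k\Delta_k=\psi(4/k)/(4/k)\ge s$. For $k>4/\theta$ we have $s/k<\varepsilon$.

Call $S$ *competitive* if $\bar g_S+v_{|S|}\ge-1$, and let $V$ be the largest value of $v_{|S|}$ over competitive sets. The set $\{a,b\}$ is competitive, so $V\ge v_2\ge1$. We have
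$$Z\ge\varphi(-8V). \tag{15}$$
If $V=v_2$, this is the assumption $Z\ge z_0$. Otherwise $V$ is attained by a set $S$ with $|S|\ge3$, and the set $S\cup\{a\}$ gives $Z\ge2\varphi(-8V)-2(V+1)\ge\varphi(-8V)$.

Define
$$J=\{j:g_j<-3V\},\qquad g'=g+s(e_a-e_b),\qquad g''=g'+\varepsilon\sum_{j\in J}e_j.$$
Then $\|g''-g\|_\infty\le1$. Let $\delta_a=-2s$, $\delta_b=2s$, and $\delta_c=0$ otherwise. We show that
$$\zeta(g'',c)\le\zeta(g,c)+\delta_c+4\varepsilon\qquad\text{for all }c. \tag{16}$$
This suffices, since it gives $R(P,g)-R(P,g'')\ge2s\theta-4\varepsilon=\psi(\theta)$.

**The function $B$.** If $a\in S$, $b\notin S$ and $|S|=k$, then (14) gives $\bar g'_S\le\bar g_{S\cup\{b\}}+\Delta_k+\varepsilon$. For every other $S$ we have $\bar g'_S\le\bar g_S$. Using (8) and $\bar g''_S\le\bar g'_S+\varepsilon$, we obtain
$$M(g')\le M(g)+\varepsilon,\qquad z(g'',c)\le z(g,c)+\delta_c+4\varepsilon.$$
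Moreover, $-\rho(g'',c)\le2-g_c\le z(g,c)+\delta_c$. The last step uses $Z\ge9$ for $c\in\{a,b\}$, and (10) for the other classes. By (9), $B(g'',c)\le B(g,c)+\delta_c+4\varepsilon$.

**Maximizing sets avoid $J$.** Let $h$ be $g$ or $g''$, and let $S$, of size $k$, attain $M(h)$. Since $M(h)\ge h_a\ge0$ and $\|h-g\|_\infty\le1$, the set $S$ is competitive and $\bar h_S\ge-V$. In particular, $M(g)\le V$.

If $k\ge2$ and $j\in S$, then comparing $S$ with $S\setminus\{j\}$ gives
$$\frac{\bar h_S-h_j}{k-1}=\bar h_{S\setminus\{j\}}-\bar h_S\le\Delta_{k-1}.$$
By (8), $h_j\ge-V-v_2\ge-2V$. This also holds when $k=1$. Hence $g_j\ge-2V-1\ge-3V$, and $S\cap J=\emptyset$.

**The function $F$.** For $c\in J$, the last step gives
$$M(g''_{-c})\le M(g'')\le M(g')\le M(g)+\varepsilon=M(g_{-c})+\varepsilon.$$
Since $g''_c=g_c+\varepsilon$, we get $F(g'',c)\le F(g,c)$.

For $c\notin J$, we have $g''_c-M(g''_{-c})\ge-(3V+1)-(V+1)\ge-8V$. So $F(g'',c)\le Z$ by (15). On the other hand, $\zeta(g,c)\ge\zeta(g,a)\ge3+Z$ by Lemma 1(i) and (9). Thus $F(g'',c)\le\zeta(g,c)+\delta_c$.

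This proves (16) and the theorem. ∎

## C Proof of Theorem 2

The hypothesis and convexity imply that $\omega$ is nondecreasing and positive on $(0,1]$. Let $U$ be the uniform distribution on the $m$ classes. By Lemma 1(iii), $R^*(U)=\zeta(0)$.

### C.1 Part (i)

We follow the slope at a tie along a path from two classes to $m$ classes. For $0\le s\le1$ and $|\theta|\le1/m$, put
$$P^{s,\theta}=\tfrac{1-s}2(e_1+e_2)+sU+\tfrac\theta2(e_1-e_2),\qquad H(s)=R^*(P^{s,0}).$$
The function $H$ is finite and is an infimum of affine functions. It is therefore concave and upper semicontinuous, and hence continuous on $[0,1]$. Call $\beta\ge0$ a *slope at $s$* if
$$R(P^{s,\theta},g)\ge H(s)-\theta\beta(g_1-g_2)\qquad\text{for all }g\text{ and all }|\theta|\le1/m.$$

**Slopes exist.** We have $\zeta(g,1)\ge1-(g_1-g_2)$ and $\zeta(g,2)\ge1+(g_1-g_2)$. With Definition 2(iii), this shows that $H(0)=1$ and that $1$ is a slope at $0$.

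For $s>0$, let $g^s$ be a minimizer for $P^{s,0}$ as in Lemma 1(iii). Classes $1$ and $2$ are tied at its top. There are subgradients $\xi_c$ of $\zeta(\cdot,c)$ at $g^s$ with $\sum_cP^{s,0}_c\xi_c=0$. After averaging this family with its image under the transposition of $1$ and $2$, we have $\xi_1-\xi_2=-2\beta(e_1-e_2)$ for some $\beta$. Lemma 1(i) gives $\beta\ge0$. Summing the subgradient inequalities with weights $P^{s,\theta}$ shows that $\beta$ is a slope at $s$.

Also $R(P^{s,\theta},g^s)=H(s)$. Applying (1) at $g^s$ gives
$$R^*(P^{s,\theta})\le H(s)-\omega(|\theta|)\qquad(s>0).$$

**A change of slope requires curvature of $H$.** Let $\beta$ and $\beta'$ be slopes at $s<s'$, not both zero. Apply their defining inequalities with
$$\theta=\frac{\beta'}{m(\beta+\beta')},\qquad\theta'=-\frac{\beta}{m(\beta+\beta')},$$
and average. The terms in $g_1-g_2$ cancel, so
$$R^*\big(P^{(s+s')/2,\,(\theta+\theta')/2}\big)\ge\tfrac12\big(H(s)+H(s')\big).$$
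Put $q(\beta)=\beta/(1+\beta)$, so that $|q(\beta)-q(\beta')|\le|\beta-\beta'|/(\beta+\beta')$. The upper and lower bounds on $R^*$ yield
$$\omega\Big(\frac{|q(\beta)-q(\beta')|}{2m}\Big)\le H\Big(\frac{s+s'}2\Big)-\frac{H(s)+H(s')}2=:G(s,s').$$
This is also true when $\beta=\beta'=0$.

**The slope is constant.** Let $0<s<s'<1$ and $D=|q(\beta)-q(\beta')|$. Divide $[s,s']$ into $N$ equal intervals, and choose a slope at each new node. Concavity gives
$$G(x,y)\le\tfrac14(y-x)\big(H'_+(x)-H'_-(y)\big).$$
So the values of $G$ on the $N$ intervals sum to at most $C/N$, where $C$ does not depend on $N$. By convexity and monotonicity of $\omega$,
$$N\,\omega\Big(\frac D{2mN}\Big)\le\frac CN\qquad\text{for every }N.$$
If $D>0$, monotonicity would give $\omega(\theta)=O(\theta^2)$, contrary to the hypothesis. Thus all slopes at points of $(0,1)$ have one common value.

By continuity of $H$, we have $G(0,s)\to0$ as $s\to0$ and $G(s,1)\to0$ as $s\to1$. Every slope at $0$ or $1$ therefore has this value too. Since $1$ is a slope at $0$, every slope equals $1$.

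**Conclusion.** Average a subgradient of $\zeta(\cdot,c)$ at $0$ over the permutations fixing $c$. Its coordinates sum to zero by translation invariance, so the inequality in (i) holds for some $\gamma$. Any such $\gamma$ is nonnegative by Lemma 1(i). Summing the inequality with weights $P^{1,\theta}$ shows that $\gamma/2$ is a slope at $1$. Hence $\gamma=2$.

### C.2 Part (ii)

Let $U_k$ be uniform on $\{1,\dots,k\}$, and put $Q^k=\frac12U_k+\frac12U$. Let $h^k$ be a minimizer for $Q^k$ as in Lemma 1(iii).

Classes $1,\dots,k$ are tied at the top of $h^k$ and have equal losses. For $k\ge2$ we therefore have $R(Q^{k-1},h^k)=R^*(Q^k)$. Applying (1) with $b=k$ gives
$$R^*(Q^{k-1})\le R^*(Q^k)-\omega\Big(\frac1{2(k-1)}\Big).$$
Summing over $k$,
$$0\le R^*(Q^1)\le\zeta(0)-\Omega_m. \tag{17}$$
This step is valid for every comparison function.

Part (i) now turns this drop in risk into a gap between scores. Up to a constant, $h^1=de_1$ with $d\ge0$. By (i),
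$$R^*(Q^1)\ge\zeta(0)+d/m-d\ge\zeta(0)-d,$$
so $d\ge\Omega_m$. Classes $2,\dots,m$ have margin $-d$, and their total probability under $Q^1$ is $(m-1)/(2m)\ge\frac14$. Hence
$$\zeta(0)\ge R^*(Q^1)\ge\tfrac14\varphi(-d)\ge\tfrac14\varphi(-\Omega_m).\qquad∎$$

## D Proof of Theorem 3

Suppose such an $\omega$ exists. It satisfies the hypothesis of Theorem 2, and we may fix $m\ge3$ with $\Omega_m>1$. For $\omega(\theta)=\theta$ we can take $m=5$, since $\Omega_5=25/24$. Only this value of $m$ is used below.

Write $\zeta^A=\zeta_m^{\varphi_A}$. From $\varphi_{A+1}+\varphi_{A-1}=\varphi_A+\varphi_A$ and additivity, we get $\zeta^A=\zeta^0+Af$, where $f=\zeta^1-\zeta^0$. As the limit of $\zeta^A/A$, the function $f$ is convex, symmetric and translation invariant. Theorem 2(ii) gives $\zeta^A(0)\ge A(\Omega_m-1)/4$, so $f(0)>0$.

Symmetrizing a subgradient gives $f(g,c)\ge f(0)+\gamma(\bar g-g_c)$ for some $\gamma$. Adding the inequality of Theorem 2(i) for $\zeta^0$, we obtain
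$$\zeta^1(g,c)\ge\zeta^1(0)+(2+\gamma)(\bar g-g_c).$$
Theorem 2(i) for $\zeta^1$ forces $\gamma=0$. Then $\zeta^1\ge f\ge f(0)>0$ everywhere, which contradicts Lemma 1(i). ∎
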